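# Graph-Theoretic Bounds on the Number of Switching Topologies for Controllability of Multi-Agent Systems without Weight Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected leader-follower consensus network can be made controllable by tuning its link weights. This paper studies networks whose links can only be turned on and off, and asks how many topologies the controller must switch among. The agents are single integrators, and the links are undirected with positive weights. For connected graphs with degrees between $\delta$ and $\Delta$, the worst-case number is determined within an additive 3 for unit weights and within an additive 4 for arbitrary known weights. Its leading term is $\log\Delta/\log(\delta+1)$. When controllability is required for all weights, chosen independently in each topology, the number is again determined within an additive 4, and the leading term becomes $\log_2(\Delta/\delta)$. For every connected regular graph, three topologies suffice with unit weights and four suffice for all weights. A single-leader tree with unit weights that alternates between its odd and even levels is controllable exactly when it has no leader symmetry. The degree bounds are extended to multiple leaders and illustrated by examples.

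## I. Introduction

In vehicle formations and sensor networks, an operator can usually command only a few agents, called leaders. The other agents follow a nearest neighbor law. Whether the group can be steered to an arbitrary configuration then depends on its communication links.

This controllability problem was introduced by Tanner [1], who showed that even a complete graph can be uncontrollable when all weights are equal. It was shown in [2] that a nontrivial graph symmetry fixing the leader destroys controllability. The converse fails, already for paths [3], and further obstructions were found in [4], [5]. The usual remedy is to tune the weights, after which connectivity is sufficient [6], [7]. The number of weights that must be adjusted was studied in [8].

For switching topologies, algebraic tests were given in [9], [10]. Liu, Lin and Chen [11] proved that suitable weights exist if and only if the union graph of the topologies is connected, or leader-follower connected when there are several leaders. They also observed that links may be turned on and off to save communication. With free weights, however, switching gives no more controllability than the fixed union graph does.

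This suggests the opposite question. *If the weights cannot be tuned, how many on/off topologies are needed to do their job?* The weights may all be equal, may be fixed by the hardware, or may be unknown. The last case is a form of strong structural controllability [12].

An easy bound comes from the zero forcing idea of [13]. If the maximum degree is $\Delta$, a spanning tree splits into $\Delta$ matchings, and in a matching each controlled agent passes control to its partner. So $\Delta$ topologies suffice. We are not aware of earlier work on the least possible number. The closest problem is that of Pequito and Pappas [14], who select the fewest modes from a given list while keeping the parameters free.

This paper determines the worst-case number up to a small additive constant, for all minimum and maximum degrees. With known weights, the minimum degree $\delta$ sets the base of a logarithm of $\Delta$. With unknown weights, the leading term depends only on $\Delta/\delta$. For regular graphs, the bound $\Delta$ drops to three for unit weights and to four for unknown weights. For single-leader trees we obtain an estimate for each individual graph, and the converse of the symmetry condition of [2] becomes true under switching.

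The problem is related to breaking graph symmetries by colorings [15], [16]. For example, three edge colors break all symmetries of a connected regular graph other than $K_2$ [17]. From that area we borrow the recursive counting of inequivalent colorings of subtrees [18]. Such results do not by themselves give controllability, and Section V exhibits graphs in which one topology breaks every symmetry although unboundedly many are needed. The missing step is supplied by Lemma 2, whose proof adapts the classical uniqueness argument for spectral factorization [19].

Section II gives the preliminaries and formulates the problem. Section III treats a single leader, first on trees and then on general graphs. Section IV treats multiple leaders. Examples and conclusions follow in Sections V and VI.

## II. Preliminaries and Problem Formulation

### A. Graph Theory Preliminaries

The available links form a finite simple undirected graph $\mathcal G$. Its vertices are divided into a nonempty set $Z$ of leaders and a set $F$ of $n\ge1$ followers. A *topology* is a spanning subgraph of $\mathcal G$.

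A *rooted forest* $\mathcal T$ is a forest in $\mathcal G$ with vertex set $Z\cup X$, where $X\subseteq F$, each of whose components contains exactly one leader. Each $v\in X$ has a parent $p(v)$ and a *depth*, its distance in $\mathcal T$ from that leader. A *leaf* is a follower without children. The *height* of a follower is the number of edges in a longest downward path from it.

Given a coloring of $X$, the *type* of $v\in X$ is the isomorphism class of the colored rooted subtree formed by $v$ and its descendants. Equivalently, it consists of the color of $v$ and the multiset of the types of its children. The coloring is *separating* if siblings always have different types. This holds exactly when no nontrivial automorphism of $\mathcal T$ fixes all leaders and preserves colors.

**Definition 1.** For $\ell\in\{2,3\}$, the $\ell$ *layer topologies* of $\mathcal T$ are $\mathcal T_0,\dots,\mathcal T_{\ell-1}$, where $\mathcal T_j$ consists of the edges $vp(v)$ for which the depth of $v$ is congruent to $j$ modulo $\ell$.

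### B. Multi-agent Controllability without Weight Tuning

Consider topologies $\mathcal G_1,\dots,\mathcal G_m$. A link $uv$ of $\mathcal G_i$ has weight $w^i_{uv}=w^i_{vu}>0$, and absent links have weight zero. Each leader integrates an external input. While $\mathcal G_i$ is active, follower $v$ obeys
$$\dot x_v=-\sum_u w^i_{uv}(x_v-x_u).$$
The controller chooses the inputs and the switching signal.

Let $e_v\in\mathbb R^n$ be the coordinate vector of follower $v$, and put $e_v=0$ if $v$ is a leader. With follower states $x$ and leader states $z$, the dynamics become
$$\dot x=-L_ix+B_iz,\qquad L_i=\sum_{uv\in\mathcal G_i}w^i_{uv}(e_u-e_v)(e_u-e_v)^T. \tag{1}$$
The column of $B_i$ belonging to leader $u$ is $\sum_v w^i_{uv}e_v$. As in [11], the whole system is controllable if and only if (1) is controllable with input $z$. We write $d_i(v)=\sum_u w^i_{uv}$ for the diagonal entries of $L_i$.

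**Definition 2.** Fix $\mathcal G$ and its leaders.

1. For positive link weights $w$, let $\mu(\mathcal G,w)$ be the least number of topologies that make (1) controllable when each link has its weight $w_{uv}$ whenever it is on. For unit weights we write $\mu(\mathcal G)$.
2. A family of topologies is *strongly structurally controllable* if (1) is controllable for all positive weights, chosen independently in each topology. Let $\mu_s(\mathcal G)$ be the least size of such a family.

Clearly $\mu(\mathcal G,w)\le\mu_s(\mathcal G)$ for every $w$.

### C. Switched Linear System and Controllable Subspace

Let $\mathcal R$ be the smallest subspace that contains the columns of all $B_i$ and is invariant under all $L_i$.

**Lemma 1** ([20]). *System (1) is controllable if and only if $\mathcal R=\mathbb R^n$.*

Let $U$ be the symmetric orthogonal matrix that equals $I$ on $\mathcal R$ and $-I$ on $\mathcal R^\perp$. Let $\mathfrak A$ be the algebra of real matrices commuting with $U$. It is closed under transposition, and its members map $\mathcal R$ into itself. It contains every $L_i$, because $L_i$ is symmetric and leaves $\mathcal R$ invariant.

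For $S\subseteq F$, let $\mathbb R^S$ be the corresponding coordinate subspace and $P_S$ the orthogonal projection onto it. We call $S$ *visible* if $P_S\in\mathfrak A$, or equivalently if $U$ preserves $\mathbb R^S$. Complements, unions and intersections of visible sets are visible. By polynomial interpolation, so are the level sets of the diagonal of any diagonal matrix in $\mathfrak A$.

## III. Number of Topologies for Multi-agent System with Single Leader

The theorems of this section concern one leader. The lemmas hold for any number of leaders and will be used again in Section IV.

### A. Layer Topologies

Let $\mathcal T$ be a rooted forest with follower set $X$. Its *parent matrix* is the nilpotent matrix
$$N=\sum_{v\in X}e_{p(v)}e_v^T.$$
We say that a family is *built on* $\mathcal T$ if it contains either the three layer topologies of $\mathcal T$ with any weights, or the two layer topologies with unit weights. The first lemma shows that these undirected topologies recover the direction of the forest.

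**Lemma 2.** *If the family is built on $\mathcal T$, then $X$ is visible and $N\in\mathfrak A$.*

*Proof.* Put $C=I-N$, so that $Ce_v=e_v-e_{p(v)}$ for $v\in X$. Let $X_j$ be the set of followers whose parent edge lies in $\mathcal T_j$. The matrix of $\mathcal T_j$ in (1) is $CW_jC^T$, where $W_j$ is diagonal with support $X_j$. Its range is $C\mathbb R^{X_j}$, and $U$ preserves this range. These ranges sum to $\mathbb R^X$, so $X$ is visible.

Since $N$ vanishes on the orthogonal complement of $\mathbb R^X$, we restrict all matrices to $\mathbb R^X$ from now on. The matrix $V=C^{-1}UC$ preserves every $\mathbb R^{X_j}$ and satisfies $V^2=I$. Orthogonality of $U$ gives $V^TC^TCV=C^TC$, that is,
$$V^T(I+N^TN-N-N^T)V=I+N^TN-N-N^T. \tag{2}$$
Define
$$\Phi(s)=(I-sN)V(I-sN)^{-1}.$$
This is a matrix polynomial because $N$ is nilpotent. It satisfies $\Phi(s)^2=I$, $\Phi(0)=V$ and $\Phi(1)=U$. Moreover,
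$$\Phi(t)^T\Phi(s)=(I-tN^T)^{-1}V^T(I+stN^TN-sN-tN^T)V(I-sN)^{-1}. \tag{3}$$
It suffices to show that $\Phi$ is constant, since $U=V$ means that $U$ commutes with $C$, and hence with $N$.

*Three layers:* The matrix $I+N^TN$ preserves depth, $N$ lowers it by one, and $N^T$ raises it by one. These matrices therefore occupy disjoint sets of blocks with respect to $X_0,X_1,X_2$. Since $V$ is block diagonal, (2) splits into
$$V^T(I+N^TN)V=I+N^TN,\qquad V^TNV=N,\qquad V^TN^TV=N^T.$$
Taking $t=1/s$ in (3) gives $\Phi(1/s)^T\Phi(s)=I$. Thus
$$\Phi(s)=\Phi(s)^{-1}=\Phi(1/s)^T$$
for all $s\neq0$. A polynomial in $s$ that is also a polynomial in $1/s$ is constant.

*Two layers with unit weights:* The two layer matrices sum to $CC^T$. Hence $UCC^TU^T=CC^T$, which gives $VV^T=I$. Comparing diagonal and off-diagonal blocks in (2) now gives
$$V^TN^TNV=N^TN,\qquad V^T(N+N^T)V=N+N^T.$$
Taking $t=s$ in (3) shows that $\Phi(s)$ is orthogonal for every real $s$. A bounded polynomial is constant. ∎

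**Lemma 3.** *Suppose that the family is built on $\mathcal T$, and color $X$ so that every color class is visible. Then the followers of any given type form a visible set. If the coloring is separating, then $\mathbb R^X\subseteq\mathcal R$.*

*Proof.* If $S\subseteq X$ is visible, then
$$NP_SN^T=\sum_{v\in S}e_{p(v)}e_{p(v)}^T\in\mathfrak A.$$
This diagonal matrix counts the children that each follower has in $S$. So the followers with a prescribed number of children in $S$ form a visible set.

A type is specified by a color, a total number of children, and the number of children of each of finitely many types of smaller height. Induction on height proves the first assertion.

Now let the coloring be separating, and let $S$ be the set of followers with the type of $v$. If $p(v)$ is a leader, let $b$ be its input column in $\mathcal T_1$. Then $P_Sb$ is a nonzero multiple of $e_v$. Otherwise $P_SN^Te_{p(v)}=e_v$. Induction on depth gives $e_v\in\mathcal R$ for every $v\in X$. ∎

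Colors will be supplied by further topologies, which we call *marking topologies*.

**Lemma 4.** *Suppose that the family is built on $\mathcal T$, and let $S\subseteq X$. Suppose that one topology consists of the edges $vp(v)$, $v\in S$, together with at most one edge from each follower outside $X$ to a vertex of $\mathcal T$. Then $S$ is visible, whatever the weights of that topology.*

*Proof.* The vectors $Ce_v$, $v\in S$, are linearly independent. Each remaining edge vector of the topology has a nonzero coordinate outside $X$ that no other edge vector has. Thus all its edge vectors are independent, and the range of its matrix is their span. This range meets $\mathbb R^X$ exactly in $C\mathbb R^S$.

The matrix $U$ preserves this intersection and commutes with $C$. Hence it preserves $\mathbb R^S$. ∎

### B. Tree Networks

A *leader symmetry* is a nontrivial automorphism fixing the leader. For a tree, let $D$ be the least number of colors in a separating coloring. This is the distinguishing number of the rooted tree [15], [18].

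**Theorem 1.** *Let $\mathcal G$ be a tree with a single leader.*

*(a) With unit weights, its two layer topologies give a controllable system if and only if it has no leader symmetry.*

*(b) Its three layer topologies are strongly structurally controllable if and only if it has no leader symmetry.*

*(c) In general,*
$$\lceil\log_2(D+1)\rceil\le\mu(\mathcal G)\le\lceil\log_2D\rceil+2,\qquad \mu(\mathcal G)\le\mu_s(\mathcal G)\le\lceil\log_2D\rceil+3.$$

*Proof. Necessity:* Take unit weights, and suppose that a leader symmetry preserves every topology. Its permutation matrix $Q$ commutes with all $L_i$ and fixes all $B_i$. Hence $\mathcal R\subseteq\ker(Q-I)\ne\mathbb R^n$. This is the obstruction of [2]. It proves necessity in (a) and (b), since leader symmetries preserve depth.

Given a controllable family of $m$ topologies, color each follower $v$ by the set of topologies containing $vp(v)$. By the preceding argument, this coloring is separating. No color is empty, since otherwise every vector in $\mathcal R$ would vanish on the subtree of $v$. Thus $D\le2^m-1$.

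*Sufficiency:* Put $r=\lceil\log_2D\rceil$ and take a separating coloring by subsets of $\{1,\dots,r\}$. Add $r$ marking topologies to the layer topologies, the $i$th containing $vp(v)$ exactly when $i$ belongs to the color of $v$. By Lemma 4, all color classes are visible. Lemma 3 gives controllability. If there is no leader symmetry, then $D=1$ and $r=0$, which proves (a) and (b). ∎

### C. Reduction for General Graphs

**Definition 3.** A spanning rooted forest, together with a linear order on the agents, is *normal* if:

- **(N1)** of any two followers adjacent in $\mathcal G$, one is an ancestor of the other;
- **(N2)** the parent of each leaf is the last of its neighbors in $\mathcal G$.

For a connected graph with one leader, a depth-first search tree from the leader is normal when the agents are ordered by depth, with ties broken arbitrarily.

We *trim* a normal forest as follows. For each follower that has children, all of which are leaves, keep one child. Delete all other leaves. Call the deleted set $Y$ and the remaining forest $\mathcal T$, and put $X=F\setminus Y$. By (N1), $Y$ is an independent set in $\mathcal G$. Every leaf of $\mathcal T$ is a leaf of the normal forest, and in $\mathcal T$ it is the only child of a follower.

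Lemma 3 will handle $X$, and the next lemma will handle $Y$. The *degree vector* of a follower $y$ is $(d_i(y))_i$, and its *link array* is $a(y)=(w^i_{uy})_{u,i}$.

**Lemma 5.** *Let $Y$ be any independent set of followers. Consider the condition*

$(*)$ *the members of $Y$ with any given degree vector have linearly independent link arrays.*

*This condition is necessary for controllability. If $\mathbb R^{F\setminus Y}\subseteq\mathcal R$, it is also sufficient.*

*Proof.* For $x\in\mathbb R^Y$, the relation $\sum_yx_ya(y)=0$ is equivalent to $B_i^Tx=0$ and $L_ix\in\mathbb R^Y$ for all $i$. Also, $(L_ix)_y=d_i(y)x_y$ for $y\in Y$.

*Necessity:* A violation of $(*)$ therefore gives a common eigenvector of all $L_i$ that is orthogonal to the columns of all $B_i$. It is orthogonal to $\mathcal R$.

*Sufficiency:* The invariant subspace $\mathcal R^\perp$ lies in $\mathbb R^Y$, and each $L_i$ acts on it as multiplication by $d_i$. If it is nonzero, applying a suitable polynomial in these operators gives a nonzero $x\in\mathcal R^\perp$ supported on followers with one degree vector. Then $\sum_yx_ya(y)=0$, contrary to $(*)$. ∎

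We also need two elementary selection facts.

**Lemma 6.** *(a) Consider $j$ sets, each with at least $\Delta$ elements. If $j\le\Delta$, they have distinct representatives. If $1\le j<\Delta$, at least $\Delta$ different sets occur as sets of distinct representatives.*

*(b) Let $\mathcal G$ have maximum degree at most $\Delta$, and let $1\le t\le a$ be integers. Suppose that certain agents each have at least $a$ permitted neighbors. Then each of them can choose $t$ distinct permitted neighbors so that no agent is chosen more than $\lceil t\Delta/a\rceil$ times.*

*Proof.* (a) Choose representatives greedily. Each can be replaced by at least $\Delta-j$ elements outside the chosen set. This gives at least $1+j(\Delta-j)\ge\Delta$ sets when $1\le j<\Delta$.

(b) Let each choosing agent send flow $t/a$ to each of $a$ permitted neighbors. Every arc carries at most one unit, and every agent receives at most $t\Delta/a$. Apply the integral flow theorem. ∎

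### D. Known Weights

For integers $1\le\delta\le\Delta$, define
$$f_m=(\delta+1)^m-1+m(\delta-1)^2(\delta+1)^{m-1},\qquad M=\min\{m\ge1:f_m\ge\Delta\}.$$
In the complete bipartite graph $K_{\delta,\Delta}$, we always place the leader in the part of size $\delta$.

**Theorem 2.** *Let $\mathcal G$ be connected, with all degrees between $\delta$ and $\Delta$. For every choice of the leader and all positive weights $w$,*
$$\mu(\mathcal G)\le M+3,\qquad \mu(\mathcal G,w)\le M+4.$$
*If $\mathcal G$ is regular, then $\mu(\mathcal G)\le3$. Conversely, $\mu(K_{\delta,\Delta})\ge M$.*

*Proof. Lower bound:* Suppose that $m$ topologies with unit weights make $K_{\delta,\Delta}$ controllable. Apply Lemma 5 to the part of size $\Delta$. Its degree vectors lie in $\{0,\dots,\delta\}^m$, and none is zero.

A link array with degree vector $d$ is a zero-one $\delta\times m$ matrix with column sums $d_i$. A column with sum $0$ or $\delta$ is determined. These arrays thus lie in an affine space of dimension $(\delta-1)\,|\{i:0<d_i<\delta\}|$. By $(*)$,
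$$\Delta\le\sum_{d\ne0}\Big(1+(\delta-1)\,|\{i:0<d_i<\delta\}|\Big)=f_m.$$

*Upper bound:* Let $r\ge1$ satisfy
$$\Delta\le c_r:=r(\delta-1)(\delta+1)^{r-1}+(\delta+1)^r-\delta^r. \tag{4}$$
We show that the layer topologies of a trimmed normal forest $\mathcal T$, together with $r$ marking topologies, suffice. The total is $r+2$ for unit weights and $r+3$ in general. This proves the theorem, since $c_{M+1}\ge f_M$ and $c_1=\delta$. Below, degree vectors refer to the marking topologies, numbered $1,\dots,r$. The layer topologies have no edges at $Y$.

*Step 1: links at $Y$.* Fix $y\in Y$, and let $\omega$ be the weight of its parent edge in the normal forest. List $\delta-1$ other edges at $y$. The total weights of the initial segments of this list form a set $\Sigma$ of $\delta$ numbers, including zero. In each marking topology, $y$ will use an initial segment, with or without its parent edge. Let $\beta(y)\in\{0,1\}^r$ record the use of the parent edge.

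The available degrees form the set $\Sigma\cup(\Sigma+\omega)$, whose size $q$ satisfies $\delta+1\le q\le2\delta$. Exactly $2\delta-q$ of them can be obtained both with and without the parent edge.

For an available degree vector $d$, let $\rho(d)$ be the dimension of the span of the patterns $\beta$ that realize it. This equals the number of entries of $d$ obtainable in both ways, plus one if some entry lies outside $\Sigma$. Hence
$$\sum_d\rho(d)=r(2\delta-q)q^{r-1}+q^r-\delta^r\ge c_r. \tag{5}$$
The inequality follows from $q\ge\delta+1$ and
$$q^r-(\delta+1)^r\ge r(q-\delta-1)(\delta+1)^{r-1}.$$

Treat the members of $Y$ one at a time. When $y$ is treated, fewer than $\Delta$ of its siblings have been treated. By (4) and (5), some available $d$ is the degree vector of fewer than $\rho(d)$ of them. Give $y$ this degree vector, using a pattern outside the span of their patterns. At the end, siblings in $Y$ with equal degree vectors have independent patterns.

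To verify $(*)$, suppose that $\sum_yx_ya(y)=0$, where $x\neq0$ is supported on followers with one degree vector. Let $p$ be the last of their parents. By (N2), every follower in the support that is adjacent to $p$ has parent $p$. The entries of the relation at $p$ give
$$\sum_{y:\,p(y)=p}x_yw_{py}\beta(y)=0,$$
a contradiction.

*Step 2: the remaining links.* Color each $v\in X$ by its degree vector. We choose the remaining links so that this coloring is separating.

Call an edge from $v\in X$ to an ancestor or to a leader an *upward edge* of $v$. A *plan* for $v$ specifies which marking topologies contain each upward edge of $v$ and of its descendants in $\mathcal T$. By (N1), every edge at $v$ is one of these or was settled in Step 1. The same holds at each descendant, so a plan determines the type of $v$. Plans for different siblings concern disjoint sets of edges. A plan is *good* if siblings within the subtree of $v$ receive different types.

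We claim that the good plans for any non-leaf $v\in X$ realize at least $\Delta$ types. The proof is by induction on height.

If $v$ has a leaf child, this is its only child. All edges at that leaf are upward, so it can be given at least $(\delta+1)^r$ colors. For each choice, turning $vp(v)$ on and off gives $2^r$ colors of $v$. The number of types is therefore at least
$$2^r(\delta+1)^r\ge(r+1)(\delta+1)^r\ge c_r\ge\Delta.$$
Otherwise, $v$ has between $1$ and $\Delta-1$ children, none of them a leaf. Lemma 6(a), applied to their available types, proves the claim.

A leader has at most $\Delta$ children in $\mathcal T$, none of them a leaf. They can therefore be given good plans with distinct types. The resulting coloring is separating.

*Step 3: controllability.* By Lemma 3 with a constant coloring, the set $H_j$ of followers of height $j$ in $\mathcal T$ is visible. By (N1), it is independent in $\mathcal G$. Consequently,
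$$\sum_jP_{H_j}L_iP_{H_j}\in\mathfrak A$$
is diagonal, with entry $d_i(v)$ at each $v\in X$. The color classes of Step 2 are thus visible. Lemma 3 gives $\mathbb R^X\subseteq\mathcal R$, and Lemma 5 completes the proof. ∎

### E. Unknown Weights

When the weights are unknown, the numerical values of the degrees can no longer serve as colors. Define
$$g_m=2^m-1+(\delta-1)m2^{m-1},\qquad M_s=\min\{m\ge1:g_m\ge\Delta\}.$$

**Theorem 3.** *Let $\mathcal G$ be connected, with all degrees between $\delta$ and $\Delta$. For every choice of the leader,*
$$\mu_s(\mathcal G)\le M_s+4.$$
*If $\mathcal G$ is regular, then $\mu_s(\mathcal G)\le4$. Conversely, $\mu_s(K_{\delta,\Delta})\ge M_s$.*

*Proof. Lower bound:* Take a strongly structurally controllable family of $m$ topologies in $K_{\delta,\Delta}$. For each follower $y$ in the part of size $\Delta$, choose the weights so that $d_i(y)=1$ whenever $y$ has a link in $\mathcal G_i$. Its degree vector is then the indicator of a set $J\subseteq\{1,\dots,m\}$.

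The link arrays belonging to $J$ lie in an affine space of dimension $(\delta-1)|J|$. By Lemma 5, the empty set does not occur, and
$$\Delta\le\sum_{J\neq\emptyset}\big(1+(\delta-1)|J|\big)=g_m.$$

*Upper bound:* We show that $r+3$ topologies suffice if $r\ge1$ satisfies either

- **(i)** $\Delta\le\delta(2^r-1)$, or
- **(ii)** $\delta\ge2$ and $2\Delta\le\delta r2^{r-1}$.

For regular graphs, (i) holds with $r=1$. For $\delta=1$, it holds with $r=M_s$. For $\delta\ge2$, condition (ii) holds with $r=M_s+1$, because $g_m\le\delta m2^{m-1}$. So this claim proves the theorem.

Put $k=2^r$ and $h=\lceil\delta/2\rceil$. Either condition implies
$$2\Delta/\delta\le k^2/2. \tag{6}$$
Start from a trimmed normal forest $\mathcal T$.

*Step 1: rebuilding the forest.* Let each non-leaf follower in $\mathcal T$ select a child of greatest height. The selected edges partition $X$ into downward paths. Each path ends at a leaf and has at least two vertices.

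Call a vertex of $\mathcal T$ *high* if it is a leader or has height at least $h$. Throughout this proof, heights refer to $\mathcal T$. Call a path *short* if it has at most $h$ vertices, or equivalently if it contains no high vertex. The lowest $h$ vertices of any other path form its *tail*.

By (N1), the neighbors in $\mathcal G$ of a leaf are ancestors or leaders, and at most $h-1$ of them are not high. So each leaf has at least $\delta-h+1\ge\delta/2$ high neighbors. By Lemma 6(b) and (6), the leaves of the short paths can choose high neighbors so that no vertex is chosen more than $k^2/2$ times.

Detach each short path from its parent, and reattach it by the edge from its leaf to the chosen neighbor. High followers keep their parents, which are also high. We therefore obtain a rooted forest $\mathcal T'$ with the same follower set $X$. It has the following structure.

- Tails and short paths are unbranched, and at most $k^2/2$ short paths hang from any high vertex.
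- A follower of height $h$ carries one tail and has no high child.
- A follower of greater height has a high child and carries no tail. Leaders carry no tails.

*Step 2: a separating $k$-coloring of $\mathcal T'$.* The colorings of a short path give at least $k^2$ types. Color the short paths so that those hanging from the same vertex have different types, and keep these colors fixed. The subtree of a high follower has more than $h$ vertices, so it never has the type of a short path.

We claim that separating colorings of the subtree of any high follower realize at least $\Delta$ types. For a follower of height $h$, at most half of the $k^h$ colorings of its tail are excluded by its short paths. Indeed, there are no short paths if $h=1$, and $k^2/2\le k^h/2$ otherwise. Including the follower's own color, the number of types is at least
$$\frac{k^{h+1}}2\ge2^{h-1}\frac{k^2}{2}\ge h\,\frac{2\Delta}{\delta}\ge\Delta.$$
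A follower of greater height has between $1$ and $\Delta-1$ high children, so the claim follows by induction from Lemma 6(a). Applying that lemma at each leader gives a separating coloring of $\mathcal T'$.

Identify the colors with the subsets of $\{1,\dots,r\}$. Use the three layer topologies of $\mathcal T'$ and $r$ marking topologies. Put the parent edge of $v$ in $\mathcal T'$ into the $i$th marking topology exactly when $i$ belongs to the color of $v$.

*Step 3: links at $Y$.* All neighbors of members of $Y$ lie in $X\cup Z$. We give each $y\in Y$ at most one link in each marking topology, in such a way that $(*)$ holds for all weights.

In case (i), use Lemma 6(b) to choose neighbors $s(y)$ with no vertex chosen more than $2^r-1$ times. Give followers with the same $s(y)$ distinct nonempty sets $J(y)\subseteq\{1,\dots,r\}$. Put the edge $ys(y)$ into the topologies indexed by $J(y)$. Followers with equal degree vectors have equal sets $J(y)$, and hence different neighbors $s(y)$. Their link arrays have disjoint nonempty supports, which proves $(*)$.

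In case (ii), choose two neighbors for each $y$, with no vertex chosen more than $r2^{r-1}$ times. Let $s(y)$ be the later and $s'(y)$ the earlier of the two. There are $r2^{r-1}$ pairs $(J,i)$ with $i\in J\subseteq\{1,\dots,r\}$. Give followers with the same $s(y)$ distinct pairs $(J(y),i(y))$. Put $ys(y)$ into topology $i(y)$, and put $ys'(y)$ into the other topologies indexed by $J(y)$.

Suppose that followers with one degree vector have dependent link arrays. They share the set $J$. Among those with nonzero coefficients, choose $y$ with $s(y)$ last. If another of them, say $y'$, has a nonzero entry at $(s(y),i(y))$, there are two possibilities. Either $s(y')=s(y)$ and $i(y')=i(y)$, contrary to the choice of pairs, or $s'(y')=s(y)$, contrary to the choice of $y$. This entry therefore cannot cancel, and $(*)$ follows.

Finally, fix arbitrary weights. Lemma 4 shows that the color classes of Step 2 are visible. Lemma 3 gives $\mathbb R^X\subseteq\mathcal R$, and Lemma 5 gives controllability. ∎

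**Remark 1.** For $\delta=1$, we have $M=M_s=\lceil\log_2(\Delta+1)\rceil$. For $\delta\ge2$,
$$m(\delta+1)^{m-1}\le f_m+1\le m(\delta+1)^{m+1},\qquad \delta m2^{m-2}\le g_m\le\delta m2^{m-1}.$$
Put $\lambda=\log_{\delta+1}(\Delta+1)$ and $\kappa=\log_2(1+\Delta/\delta)$. For $\delta\ge2$, the worst-case numbers for known and unknown weights are therefore
$$\lambda-\log_{\delta+1}\lambda+O(1)\qquad\text{and}\qquad\kappa-\log_2\kappa+O(1),$$
respectively, with absolute constants. Neither depends on the number of agents.

## IV. Number of Topologies for Multi-agent System with Multiple Leaders

A graph is *leader-follower connected* if every component of the subgraph induced by the followers is adjacent to some leader. By [11], this is the condition under which weight tuning succeeds. Switching succeeds under the same condition, with the bounds already obtained.

**Theorem 4.** *Let $\mathcal G$ have any positive number of leaders, with all degrees between $\delta$ and $\Delta$.*

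*(a) If $\mathcal G$ is not leader-follower connected, no family of topologies is controllable.*

*(b) If it is leader-follower connected, all upper bounds of Theorems 2 and 3 hold.*

*(c) For every number of leaders, some leader-follower connected graph with these degree bounds has $\mu(\mathcal G)\ge M$ and $\mu_s(\mathcal G)\ge M_s$.*

*Proof.* (a) If a follower component is adjacent to no leader, every vector in $\mathcal R$ vanishes on that component.

(b) The upper-bound proofs used connectivity and the single leader only to obtain a normal forest. It remains to construct one.

Order the leaders arbitrarily. For each follower component, take the last leader adjacent to it and join that leader to one neighbor $v$ in the component. Add a depth-first search tree of the component starting at $v$. Place the followers after the leaders, in order of depth.

Property (N1) holds by depth-first search. If the parent of a leaf is a follower, every other neighbor of the leaf is a leader or a shallower ancestor. If the parent is a leader, the component consists of the leaf alone, and the parent was chosen to be its last neighbor. Thus (N2) holds.

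(c) Take disjoint copies of $K_{\delta,\Delta}$, each with one leader, and apply the lower-bound arguments to one copy. ∎

## V. Numerical Examples

**Example 1.** Consider the path below, with leader $0$ and unit weights:
$$1\;-\;0\;-\;2\;-\;3\;-\;4\;-\;5.$$
It has no leader symmetry. With all links on, however, $(-1,1,1,0,-1)^T$ is an eigenvector of $L$ with eigenvalue $1$ and is orthogonal to $B=e_1+e_2$. The fixed system is uncontrollable.

Now switch between the odd layer $\mathcal G_1=\{01,02,34\}$ and the even layer $\mathcal G_2=\{23,45\}$. Then
$$B_1=e_1+e_2,\qquad L_2B_1=e_2-e_3,\qquad L_1L_2B_1=e_2-e_3+e_4.$$
Thus $e_4\in\mathcal R$. Since $L_1e_4=e_4-e_3$ and $L_2e_4=e_4-e_5$, all five coordinate vectors lie in $\mathcal R$, as Theorem 1(a) predicts.

**Example 2.** For $\Delta=10^6$, Theorems 2 and 3 place the worst-case numbers in the following ranges.

| $\delta$ | Unit weights | Unknown weights |
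|---|---|---|
| 1 | 20 to 23 | 20 to 24 |
| 10 | 5 to 8 | 14 to 18 |
| 1000 | 2 to 5 | 8 to 12 |

**Example 3.** Outside trees, symmetry does not determine the number of topologies, even approximately. Consider $K_{\delta,\Delta}$ with $\delta\ge3$ and $\Delta=2^\delta-\delta$. Number the small part $1,\dots,\delta$. Form a topology in which the neighborhoods of the other vertices are all subsets of the small part except
$$\emptyset,\ \{1\},\ \{1,2\},\ \dots,\ \{1,\dots,\delta-1\}.$$
This topology is connected, and vertex $j$ of the small part has degree $2^{\delta-1}-\delta+j$. An automorphism fixing the leader therefore fixes the small part pointwise, and hence every vertex.

One topology thus breaks all leader symmetries. Nevertheless, Theorem 2 and Remark 1 give $\mu(K_{\delta,\Delta})\sim\delta/\log_2\delta$ as $\delta\to\infty$.

## VI. Conclusions and Future Work

For undirected single-integrator consensus networks with positive weights, turning links on and off can replace weight tuning. The worst-case number of topologies was determined within an additive constant from the minimum and maximum degrees, both for known weights and for weights that are unknown independently in each topology. On single-leader trees with unit or unknown weights, the number is the binary logarithm of the distinguishing number, up to an additive constant.

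Several questions remain. The additive constants have not been shown to be optimal. In particular, we do not know whether two unit-weight topologies suffice for every connected regular graph. By Theorem 1(a), they suffice whenever some spanning tree has no leader symmetry, which is close to a question on asymmetric spanning trees raised in [17]. Unknown weights that stay the same across topologies form an intermediate case, for which our results give only the range from $M$ to $M_s+4$. Finally, we have counted distinct topologies only. The number of switches and the control energy that these designs require deserve separate study.
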